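\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Certificate Synthesis by Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preferent compression makes it possible to learn a certificate for a dynamical system and to bound its risk from the same $N$ trajectories. The bound is essentially $C/N$, where $C$ is the size of the compression set, discarded samples included. We determine how small $C$ can be made, over all preferent algorithms and without convexity. For compact problems of finite VC dimension, the optimal size equals a voting-type quantity, the \emph{Condorcet number}, up to a factor of order the VC dimension times $\log^2N$. For reachability we obtain a law that is tight in all parameters up to logarithms. If a template of VC dimension $d$ contains a certificate with decrease rate of order $1/T$, where $T$ is the horizon, then the optimal worst-case size is $\min\{dT,\sqrt{dN}\}$, whatever the dimension of the state. The lower bound holds for smooth deterministic planar systems certified by a small ReLU network, even if the algorithm may randomize, discard samples and return any function at all. For long horizons, the best guarantee available from preferent compression is therefore the square root of the one obtained by splitting the data. The upper bounds come from two new algorithms, one of which also covers partially unsafe systems.
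\end{abstract}

\section{Introduction}

A certificate is a function of the state whose behavior along trajectories proves a property such as reachability or safety. When no model is available, it can be learned from sampled trajectories. One then needs a bound on its \emph{risk}, the probability that its conditions fail on a new trajectory.

Such a bound can come from uniform convergence \cite{BEHW,Boffi} or from a validation set. Rickard, Abate and Margellos \cite{RAM} proposed a third route, based on the theory of preferent compression \cite{CG23} and on the pick-to-learn framework \cite{P2L}. Their algorithm returns a neural certificate together with a compression set of $C$ trajectories, and the risk is bounded by roughly $C/N$. No trajectory is set aside and no Lipschitz constant is needed.

The value of this approach depends entirely on $C$. For convex programs, $C$ is at most the number of decision variables \cite{CG08}. For the non-convex programs of certificate synthesis, \cite{RAM} gives no a priori bound. It argues from experiments that $C$ reflects the difficulty of the verification task and not the state dimension. It also reports that a certificate costs little more than a direct test of the property on a safe benchmark, and much more on a partially unsafe one. This leaves three questions. Which feature of the task determines $C$? How small can the best algorithm make it? Is anything lost by dispensing with a validation set?

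Recent work settles how sharply a given $C$ can be converted into a risk bound \cite{PT,Cal}. In learning theory, lower bounds are known for the size of stable compression schemes that must fit every sample \cite{BHMZ,HSa,HSb}. Neither line of work answers these questions, since a synthesis algorithm may discard samples and may use a far richer architecture than the problem requires. We answer them as follows; see also Table~\ref{tab}.

\begin{table}[t]
\centering
\caption{Worst-case risk that can be guaranteed for reachability at fixed confidence, up to logarithmic factors. The template has transition VC dimension $d\le N$ and contains a certificate of rate $3/T$.}
\label{tab}
\medskip
\begin{tabular}{l|c|c}
Method & Gives a certificate & Risk bound\\ \hline
Direct test of the property & no & $1/N$\\
VC bound or data splitting \cite{BEHW} & yes & $d/N$\\
Best preferent algorithm (Theorem~\ref{thm:reach}) & yes & $\min\{dT/N,\ \sqrt{d/N}\}$
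\end{tabular}
\end{table}

\begin{enumerate}
\item We introduce the Condorcet number $H(N)$ of a synthesis problem and show that it governs the optimal compression size at each sample size $N$ (Theorem~\ref{thm:main}). The result applies to general non-convex scenario feasibility problems, with discarding and with an output class that may differ from the template.
\item For reachability we find the optimal compression size, up to logarithms, jointly in the template dimension, the horizon and the number of trajectories (Theorem~\ref{thm:reach}). In the worst case, guaranteeing risk $\epsilon$ at long horizons takes about $d/\epsilon^2$ trajectories by preferent compression, against $d/\epsilon$ by data splitting.
\item We give algorithms attaining these bounds. The first makes any trainer preferent by picking a trajectory only after it has been rejected a random number of times. The second applies when no member of the template fits all the data. Its compression set exceeds the least possible number of discarded trajectories by about $\sqrt{dN}$ (Proposition~\ref{prop:discard}).
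\end{enumerate}

\emph{Notation.} Throughout, $N\ge2$ and $L=\lceil\log_2N\rceil$. Inclusions, differences and cardinalities of collections of samples are those of multisets. All algorithms and acceptance relations are assumed measurable.

\section{Certificates}

\subsection{Dynamical Systems and Reachability}
\label{sec:reach}

Let $X\subset\mathbb R^n$ be compact and let $X_G\subset X$ be a closed goal set. An unknown system $x(t+1)=f(x(t))$ on $X$, started at a random state, generates a trajectory $\xi=(x(0),\dots,x(T))$ with law $\PP$. Step $t$ of $\xi$ is \emph{active} if none of $x(0),\dots,x(t+1)$ lies in $X_G$.

\begin{defn}[Reachability Certificate]\label{def:reach}
A continuous $V\colon X\to[0,1]$ \emph{accepts $\xi$ at rate} $\gamma\in(0,1]$ if $V(x(t+1))\le V(x(t))-\gamma$ at every active step.
\end{defn}

If $\gamma T>1$, an accepted trajectory reaches $X_G$, since otherwise $V$ would fall by more than $1$. Definition~\ref{def:reach} is a normalized form of the conditions in \cite[Section~2.2]{RAM}. Indeed, suppose $V$ meets those conditions on $\xi$, with initial set $X_I$ and level $\delta$. Then $(V+\delta)/(\sup_{X_I}V+\delta)$, clipped to $[0,1]$, accepts $\xi$ at rate $1/T$.

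A \emph{template} is a family $\{V_\theta\}_{\theta\in\Theta}$ of such functions, with a rate $\gamma$. Its \emph{transition VC dimension} is the VC dimension of the sets $\{(x,y):V_\theta(y)\le V_\theta(x)-\gamma\}$, $\theta\in\Theta$.

\subsection{General Synthesis Problems}

A \emph{synthesis problem} consists of a sample space $Z$, a set $\W$ of permitted outputs, a non-empty template $\Theta\subseteq\W$, and, for each $W\in\W$, the set $B(W)\subseteq Z$ of samples that $W$ \emph{rejects}. The other samples are \emph{accepted}. For reachability, $Z=X^{T+1}$ and an output is a function together with the decrease required of it. Safety and reach-while-avoid certificates fit the same format. So does any scenario feasibility problem, with $\W=\Theta$.

The \emph{risk} of $W$ is $\PP(B(W))$. A law $\PP$ is \emph{realizable} if some $\theta\in\Theta$ has risk zero. A collection of samples is \emph{feasible} if some $\theta\in\Theta$ accepts all of it.

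We are given a \emph{trainer} $\Tr$. It maps finite multisets $K$ to $\Theta$, and $\Tr(K)$ accepts all of $K$ whenever $K$ is feasible. For a list $\xi^1,\dots,\xi^N$, consider the distinct sets $\{i:\xi^i\in B(\Tr(K))\}$ obtained as $K$ ranges over the feasible sub-multisets of the list. Let $\Pi$ bound their number, over all lists. Sauer's lemma gives $\Pi\le(N+1)^v$ if $\{B(\theta)\}_{\theta\in\Theta}$ has VC dimension $v$. For a reachability template of transition VC dimension $d$, applying the lemma to the $NT$ transitions gives
\begin{equation}\label{eq:sauer}
\Pi\le(NT+1)^d .
\end{equation}

The following condition is needed only for the upper bounds in Theorem~\ref{thm:main}. It holds, for instance, when acceptance means that a continuous loss on compact sets vanishes.

\begin{assum}[Compactness]\label{ass}
$Z$ and $\W$ are compact metric spaces, $\Theta$ is closed, and $\{(W,\xi):\xi\notin B(W)\}$ is closed.
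\end{assum}

\section{The Size of Compression Sets}

\subsection{Problem Statement}

\begin{defn}[Preferent Algorithm]\label{def:pref}
A preferent algorithm assigns to each finite multiset $U$ of samples an output $\A(U)\in\W$ and a compression set $\kappa(U)\subseteq U$ such that:
\begin{enumerate}
\item if $\kappa(U)\subseteq U'\subseteq U$, then $\kappa(U')=\kappa(U)$ and $\A(U')=\A(U)$;
\item $\A(U)$ accepts every sample of $U\setminus\kappa(U)$.
\end{enumerate}
The algorithm may depend on $N$ and may be randomized: it has an independent seed, and each sample carries an independent tag, uniform on $[0,1]$. Both conditions must hold for every seed and every multiset of tagged samples.
\end{defn}

Condition 1 combines the preference property, in the form of \cite[Lemma~3]{CG23}, with reconstruction of the output from the compression set. Condition 2 counts discarded samples in that set. These are the properties that \cite{RAM} asks of the sets returned by its algorithms, except that we do not impose non-associativity. An algorithm without tags is a special case: among equal samples, retain those with the smallest tags.

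Let $S$ consist of $N$ i.i.d.\ samples and put $C=|\kappa(S)|$. A new sample rejected by $\A(S)$ changes the compression set. Hence \cite[Theorem~4 and Proposition~8]{CG23}, applied for each seed, show that with confidence $1-\beta$ the risk of $\A(S)$ is at most a number $\varepsilon(C,\beta,N)$ satisfying
\begin{equation}\label{eq:CG}
\frac CN\ \le\ \varepsilon(C,\beta,N)\ \le\ \frac CN+O\!\left(\frac{\sqrt{(C+1)\ln((C+2)/\beta)}+\ln(1/\beta)}{N}\right).
\end{equation}
The bound in \cite[Theorem~1]{RAM} also satisfies \eqref{eq:CG}. The best guarantee that this theory can deliver is thus fixed by the following problem.

\begin{prob}[Optimal Compression Size]
Determine
\[
C^\star(N)=\inf_{(\A,\kappa)\ \mathrm{preferent}}\ \ \sup_{\PP\ \mathrm{realizable}}\ \E\,C .
\]
\end{prob}

\subsection{Characterization}

\begin{defn}[Condorcet Number]\label{def:H}
A \emph{$(k,N)$-paradox} is a probability measure $Q$ on $Z$ and a finitely supported probability measure $\mu$ on $\Theta$ such that
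\begin{align}
\mu\{\theta:\xi\in B(\theta)\}&\le 1/k &&\text{for $Q$-almost every }\xi, \label{eq:a}\\
Q(B(W))&\ge k/N &&\text{for every }W\in\W. \label{eq:b}
\end{align}
The Condorcet number $H(N)$ is the largest integer $k\ge1$ for which a $(k,N)$-paradox exists, or $0$ if there is none.
\end{defn}

One may view $\mu$ as a jury of certificates. Each sample is accepted by all but a fraction $1/k$ of the jury, yet every output rejects on average at least $k$ out of $N$ samples. Averaging \eqref{eq:b} over $\mu$ and using \eqref{eq:a} gives $k/N\le1/k$, so
\[
H(N)\le\sqrt N .
\]

To cover templates of infinite VC dimension we also need a measure of statistical difficulty. Let $D(N)$ be the least integer $D\ge1$ with the following property. For each $1\le m\le N$, some randomized rule, not necessarily preferent, maps $m$ i.i.d.\ samples to $\Theta$ with expected risk at most $D/m$ under every realizable law.

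\begin{thm}[Optimal Compression Size]\label{thm:main}
Consider any synthesis problem and write $H=H(N)$.
\begin{enumerate}
\item[(i)] If $H\ge16$, then $C^\star(N)\ge H/64$.
\item[(ii)] Under Assumption~\ref{ass}, $C^\star(N)\le(H+1)(L\log_2\Pi+1)+2$.
\item[(iii)] Under Assumption~\ref{ass}, $C^\star(N)\le6L(H+1)^2D(N)+H+2$. Conversely, if $\W=\Theta$, then $D(N)\le1+\max_{2\le m\le N+1}C^\star(m)$.
\end{enumerate}
\end{thm}

Parts (ii) and (iii) are proved in Section~\ref{sec:agg} and Appendix~\ref{app:general}. Part (i) follows from the next two lemmas. The first is a form of the usual leave-one-out argument; see, e.g., \cite{GW}. Tags are almost surely distinct, so we identify a compression set with a set of indices.

\begin{lem}\label{lem:loo}
Let $\rho(S)$ be the risk of a preferent algorithm on $N$ i.i.d.\ samples $S$, and let $S^-$ be $S$ without its last entry. Then
\[
\E\big[\rho(S)(N-C)\big]\ \le\ N\,\E\rho(S^-)\ \le\ \E C .
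\]
\end{lem}

\begin{proof}
If $N\notin\kappa(S)$, then $\A(S^-)=\A(S)$ and this output accepts $\xi^N$. Therefore
\[
\E\big[\rho(S)\one\{N\notin\kappa(S)\}\big]\le\E\rho(S^-)=\Pr\{\xi^N\in B(\A(S^-))\}\le\Pr\{N\in\kappa(S)\}.
\]
By exchangeability, the outer terms equal $\E[\rho(S)(1-C/N)]$ and $\E C/N$.
\end{proof}

Given a paradox $(Q,\mu)$ with $k\ge2$, let $q(\theta)=Q(B(\theta))$. By \eqref{eq:a}, $\E_\mu q\le1/k$. If $q(\theta)<1$, let $Q_\theta$ be $Q$ conditioned on $Z\setminus B(\theta)$. Otherwise let $Q_\theta=Q_{\theta_0}$, for a fixed $\theta_0$ with $q(\theta_0)<1$. Every $Q_\theta$ is realizable.

\begin{lem}\label{lem:couple}
Let $(Q,\mu)$ be a $(k,N)$-paradox with $k\ge16$. Draw $\theta\sim\mu$ and then $S\sim Q_\theta^N$. Every preferent algorithm has $\E C\ge k/64$.
\end{lem}

\begin{proof}
Suppose $\E C<k/64$. Draw independently $\theta,\theta'\sim\mu$, tagged samples $\xi^1,\dots,\xi^N\sim Q$, and one seed. Let $J=\{i:\xi^i\in B(\theta)\}$. Form $S$ by replacing the entries indexed by $J$ with fresh tagged draws from $Q_\theta$. Given $\theta$, an entry has law $Q_\theta$ whether or not it was replaced. So, given $\theta$, the list $S$ has law $Q_\theta^N$ and is independent of $J$. Define $J'$ and $S'$ in the same way from $\theta'$, with independent replacements. Let $K,K'$ be the compression sets of $S,S'$ and let $W,W'$ be the outputs.

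Each of the following events has probability at most $1/8$.
\begin{itemize}
\item $|K|>k/8$. This is Markov's inequality.
\item $|K|\le k/8$ and $K\cap J\ne\varnothing$. Given $\theta$, $S$ and the seed, each index lies in $J$ with probability $q(\theta)$, and $\E q(\theta)\le1/k$.
\item $|K|\le k/8$ and $K\cap J'\ne\varnothing$. Here $\theta'$ is independent of $(K,\xi^1,\dots,\xi^N)$, so \eqref{eq:a} applies.
\item The three events obtained by exchanging primed and unprimed symbols.
\item $Q(B(W)\cap B(\theta'))>Q(B(W))/2$. As $\theta'$ is independent of $W$, by \eqref{eq:a} the left side has conditional mean at most $Q(B(W))/k$ given $W$. The probability is thus at most $2/k$.
\end{itemize}
With probability at least $1/8$, none of these seven events occurs. In that case $S_0=\{\xi^i:i\notin J\cup J'\}$ is contained in both $S$ and $S'$ and contains both compression sets. Preference gives $W=\A(S_0)=W'$. By \eqref{eq:b}, $Q(B(W')\setminus B(\theta'))\ge k/(2N)$. Hence $q(\theta')<1$, and the risk of $W'$ under $Q_{\theta'}$ is at least $k/(2N)$. Also $N-|K'|\ge7N/8$, since $k\le N$. Applying Lemma~\ref{lem:loo} to $S'$ given $\theta'$, and averaging, we find
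\[
\E C\ \ge\ \frac18\cdot\frac{k}{2N}\cdot\frac{7N}{8}=\frac{7k}{128}>\frac k{64},
\]
a contradiction.
\end{proof}

Three comments help to interpret Theorem~\ref{thm:main}.
\begin{enumerate}
\item For VC dimension $v\ge1$, parts (i) and (ii) determine $C^\star(N)+1$ within a factor $O(v\log^2N)$, at every $N$. The state dimension does not enter. When $\W=\Theta$, parts (i) and (iii) show, with no assumption on the VC dimension, that $C^\star$ is polylogarithmic if and only if both $H$ and $D$ are.
\item Suppose $\W=\Theta\subset\mathbb R^p$ and the parameters accepting each sample form a compact convex set. If $k>p+1$, any $p+1$ samples satisfying \eqref{eq:a} are accepted by a common juror. Helly's theorem then contradicts \eqref{eq:b}. Thus $H(N)\le p+1$, and paradoxes stay bounded in convex problems.
\item The number $\Pi$ concerns only the trainer. If its output is always determined by at most $s$ of its input samples, chosen in any way, then $\Pi\le(N+1)^s$. Part (ii) then converts a non-preferent compression into a preferent one at the cost of a factor $O((H+1)\log^2N)$.
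\end{enumerate}

\subsection{The Law for Reachability}

\begin{thm}[Reachability]\label{thm:reach}
Let $d\ge1$, $\gamma\in(0,1]$ and $T>2/\gamma$.
\begin{enumerate}
\item[(i)] Consider any template of rate $\gamma$ and transition VC dimension at most $d$, in any state dimension. There is a preferent algorithm returning certificates of rate $\gamma/2$ such that, for every realizable $\PP$,
\[
\E C\le\min\Big\{\big\lceil4L/\gamma\big\rceil\,d\log_2(NT+1),\ \ 2\sqrt{N\big(1+d\ln(NT+1)\big)}\Big\}+2 .
\]
\item[(ii)] Suppose $\min\{1/\gamma,\sqrt{N/d}\}\ge32$. There is a planar template of rate $\gamma$, consisting of ReLU networks with $d$ trainable parameters and of transition VC dimension less than $9d$, with the following property. Take any preferent algorithm. Allow it to return any Borel function $V$, and count $\xi$ as accepted whenever $V$ strictly decreases at its active steps. Then there are a smooth deterministic system and a non-atomic initial law for which $\PP$ is realizable and
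\[
\E C\ \ge\ \frac1{300}\min\Big\{\frac d\gamma,\ \sqrt{dN}\Big\}.
\]
\end{enumerate}
\end{thm}

Since $\gamma T/2>1$, the outputs in (i) prove reachability within $T$ steps. Strict decrease is implied both by Definition~\ref{def:reach} and by the conditions of \cite{RAM}, so (ii) applies to both. Taking $\gamma=3/T$ and using \eqref{eq:CG} gives the last row of Table~\ref{tab}. Part (i) is proved in Section~\ref{sec:synth} and part (ii) in Section~\ref{sec:bench}.

\section{Certificate Synthesis}
\label{sec:synth}

\subsection{Patient Picking}

Pick-to-learn adds a rejected sample to the training set and retrains until no rejected sample remains. Algorithm~\ref{alg:patient} instead tolerates a few rejections of each sample and builds a jury. Its inputs are a multiset $U$, a number of rounds $R$ and an aggregation rule. The trainer does not see the tags.

\begin{algo}[Patient Picking]\label{alg:patient}\leavevmode
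\begin{enumerate}
\item Use the tag of each sample to give it a \emph{patience} $g\in\{0,\dots,L\}$, with $\Pr\{g\le j\}=2^{j-L}$ for $0\le j\le L$. Set $c_0\equiv0$ on $Z$.
\item For $r=1,\dots,R$, let $K_r$ consist of the samples $\xi$ of $U$ whose patience is at most $c_{r-1}(\xi)$, and set
\[
\theta_r=\Tr(K_r),\qquad c_r=c_{r-1}+\one_{B(\theta_r)} .
\]
\item Aggregate $\theta_1,\dots,\theta_R$ into an output $W$, using only these parameters and the seed.
\item Return $W$. The compression set consists of the samples that lie in $K_R$ or are rejected by $W$.
\end{enumerate}
\end{algo}

\begin{prop}[Properties of Algorithm~\ref{alg:patient}]\label{prop:patient}
Algorithm~\ref{alg:patient} is preferent for every aggregation rule. On every feasible list of $N$ samples:
\begin{enumerate}
\item each sample is rejected by at most $L$ of $\theta_1,\dots,\theta_R$;
\item $\E|K_R|\le R\log_2\Pi+2$, the expectation being over the tags.
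\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:patient}, where we also check the non-associativity required in \cite{RAM}. The point of the second claim is that each juror costs only $\log_2\Pi$ samples, however large the jury is.

\subsection{From a Jury to a Certificate}
\label{sec:agg}

A jury can be merged into one output as soon as its agreement is too strong to form a paradox. The next lemma is proved in Appendix~\ref{app:round}.

\begin{lem}\label{lem:round}
Let Assumption~\ref{ass} hold and let $k=H(N)+1$. For all $\theta_1,\dots,\theta_R\in\Theta$ there is a probability measure $\nu$ on $\W$, depending measurably on them, with the following property. If $\xi\in Z$ is rejected by at most $R/k$ of $\theta_1,\dots,\theta_R$, then $\nu\{W:\xi\in B(W)\}\le k/N$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Run Algorithm~\ref{alg:patient} with $R=kL$ and draw $W$ from $\nu$. Under a realizable law the data are almost surely feasible. Each sample is then rejected by at most $L=R/k$ jurors, so $W$ rejects at most $k$ samples in expectation. Hence $\E C\le kL\log_2\Pi+2+k$.
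\end{proof}

For reachability, the aggregation can be an ordinary average.

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:reach}(i)]
Run Algorithm~\ref{alg:patient} with $R=\lceil4L/\gamma\rceil$ and return $V=\frac1R\sum_rV_{\theta_r}$. Consider an active step of a sampled trajectory. At least $R-L$ of the functions $V_{\theta_r}$ fall by $\gamma$ or more, and the others rise by at most $1$. The change in $V$ is at most
\[
-\gamma+(1+\gamma)L/R\le-\gamma/2 .
\]
Thus $V$ accepts every sample and $C=|K_R|$. Proposition~\ref{prop:patient} and \eqref{eq:sauer} give the bound.
\end{proof}

\subsection{Discarding and Partially Unsafe Systems}

We now drop realizability. For a list of $N$ samples, let $\mathrm{OPT}$ be the least number of them rejected by a member of $\Theta$. Any preferent algorithm with outputs in $\Theta$ has $C\ge\mathrm{OPT}$. Discarding an entire compression set at each iteration, as in \cite[Algorithm~2]{RAM}, can remove many harmless samples for each offending one. The next algorithm pays only an additive term. Let $s=\lceil\sqrt{N(1+\ln\Pi)}\,\rceil$.

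\begin{algo}[First Feasible Subset]\label{alg:discard}\leavevmode
\begin{enumerate}
\item Use the tag of each sample to give it a uniform label in $\{1,\dots,N^3\}$. Use the seed to order the $s$-element sets of labels uniformly at random.
\item A \emph{candidate} is a feasible sub-multiset of $U$ consisting of $s$ samples with distinct labels. Order the candidates by their label sets, breaking ties by a fixed order.
\item If there is no candidate, return $\Tr(U)$ and the compression set $U$.
\item Otherwise let $K$ be the first candidate and return $\Tr(K)$. The compression set consists of $K$ and the samples rejected by $\Tr(K)$.
\end{enumerate}
\end{algo}

\begin{prop}[Properties of Algorithm~\ref{alg:discard}]\label{prop:discard}
Algorithm~\ref{alg:discard} is preferent. On every list of $N$ samples,
\[
\E C\le\mathrm{OPT}+2\sqrt{N(1+\ln\Pi)}+2 .
\]
\end{prop}

The proof is in Appendix~\ref{app:discard}. Setting $\mathrm{OPT}=0$ and using \eqref{eq:sauer} completes the proof of Theorem~\ref{thm:reach}(i). For an arbitrary law, $\E\,\mathrm{OPT}\le N\inf_\theta\PP(B(\theta))$. For reachability at fixed confidence, the expected bound \eqref{eq:CG} therefore exceeds the best risk in the template by $O(\sqrt{d\log(NT)/N})$. Theorem~\ref{thm:reach}(ii) shows that this excess is optimal at long horizons, up to the logarithm.

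When the labels are distinct, the algorithm amounts to drawing random $s$-subsets until one is feasible. This takes one draw on feasible data, but may take exponentially many when $\mathrm{OPT}$ is large. The algorithm need not be non-associative, which \eqref{eq:CG} does not require.

\section{Comparison with Related Work}

\subsection{Scenario Theory and Certificate Learning}

Paccagnan and Tirlea \cite{PT} and Calafiore \cite{Cal} show that the conversion of a compression size into a risk bound is sharp. We study the other half of the method, the size itself. Berger and Jungers \cite{BJ} exhibit a particular non-convex algorithm with finite VC dimension and unbounded compression size, whereas our lower bounds hold for all preferent algorithms. Generalization bounds for certificates based on uniform convergence appear in \cite{Boffi}, and minimax rates for a Lyapunov-based synthesis architecture under coverage assumptions in \cite{KM}. Neither concerns compression.

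By the classical bound of \cite{BEHW}, with confidence $1-\beta$ every member of a reachability template that accepts all $N$ samples has risk $O((d\log(NT)+\log(1/\beta))/N)$. Under a realizable law, training on half of the data and testing on the rest certifies the same order without knowledge of $d$. The obstruction in Theorem~\ref{thm:reach}(ii) is therefore caused by preference and not by a lack of information. It does not apply to bounds for non-preferent compression \cite{CGR}, or to algorithms initialized on a separate portion of the data.

\subsection{Stable Compression in Learning Theory}

Preference is known in learning theory as stability. The closest earlier result is due to Bousquet, Hanneke, Moran and Zhivotovskiy \cite[Remark~18]{BHMZ}: hollow stars force large compression sets if the scheme is stable, returns a member of the class and fits every sample. Hanneke and Shaeiri give a short version of this argument for singletons \cite[Section~1.2]{HSb}, and prove lower bounds in terms of the VC dimension for improper schemes \cite{HSa}. Without stability, every VC class has a proper scheme of bounded size \cite{Che}.

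The step of Lemma~\ref{lem:couple} that compares two data sets through their intersection is taken from these arguments and from non-clashing teaching \cite{KSZ}. They conclude because no permitted output fits both data sets. This fails once samples may be discarded or memorized, and we replace it by a coupling and a bound on the risk. Likewise, $H(N)$ is related to the projection number of \cite{BHMZ}, which asks for exact agreement with a supermajority. The tolerance $k/N$ in \eqref{eq:b} is what captures discarding and produces the threshold $\sqrt N$.

Algorithm~\ref{alg:patient} draws on pick-to-learn \cite{P2L} and Clarkson's reweighting \cite{Cla}. Boosting followed by projection onto a class appears in \cite{KLMY}. Appendix~\ref{app:general} uses boosting by resampling, which was analyzed as a randomized stable compression in \cite{CLR}. Resampling in each round gives a size quadratic in $H$; the patience mechanism makes it linear. Algorithm~\ref{alg:discard} combines training on a random subset \cite{Cla} with min-wise selection \cite{Bro}, applied to subsets instead of single samples. Condorcet cycles are also an obstacle to learning rankings from counterexamples \cite{AMM}.

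\section{A Benchmark Family of Systems}
\label{sec:bench}

This section proves Theorem~\ref{thm:reach}(ii). The construction rests on the fact that no function decreases all the way around a cycle, whatever its architecture. Put
\[
M=\Big\lfloor\tfrac12\min\big\{1/\gamma,\sqrt{N/d}\big\}\Big\rfloor,
\qquad\text{so that}\qquad M\ge16,\quad\gamma\le\frac1{2M},\quad\frac Nd\ge4M^2 .
\]

\subsection{The Template}

Let $X=[-1,dM]\times[-1,4]$, and let $X_G$ be the closed disc of radius $1/2$ about $x_G=(0,3)$. With $\sigma(y)=\max\{y,0\}-\max\{y-1,0\}$, define
\[
V_\theta(x)=\frac12\Big(1-\frac{x_1}M+\sum_{b=0}^{d-1}\sigma(x_1-\theta_b)\Big),
\qquad\theta_b\in[bM,\ bM+M-1].
\]
This is a network with $2d$ ReLU units and a linear term. For $x_1\in[bM,(b+1)M]$, the summands before $b$ equal $1$ and those after $b$ equal $0$. For $x_1\le0$ all of them vanish. Hence $V_\theta$ takes values in $[0,1]$ on $X$.

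For fixed $x,y$, at most two summands in $V_\theta(y)-V_\theta(x)$ vary with $\theta$. Four affine inequalities in $\theta$ determine their linear pieces, and in each of the nine cases the decrease condition is one more affine inequality. So $m$ transitions are decided by $13m$ affine inequalities in $\mathbb R^d$, which have at most $(13em/d)^d$ truth patterns when $m\ge d$. At $m=9d$ this is less than $2^m$, because $117e<512$. The transition VC dimension is therefore less than $9d$.

\subsection{A Paradox in Each Block}

For $0\le b<d$, define a law $Q^b$ on trajectories. Draw $j$ uniformly from $\{0,\dots,M-1\}$ and $u,u'$ uniformly from $[0,1]$, all independently, and set
\[
x(0)=(bM+j,\ u),\qquad x(1)=\big(bM+((j+1)\bmod M),\ u'\big),\qquad x(t)=x_G\quad(t\ge2).
\]
Only the first step is active. For integer $\theta_b$ and every $j$, including $j=M-1$,
\begin{equation}\label{eq:step}
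V_\theta(x(1))-V_\theta(x(0))=\frac12\Big(\one\{bM+j=\theta_b\}-\frac1M\Big).
\end{equation}
Let $\mu$ be uniform on the integer parameter vectors. By \eqref{eq:step}, condition \eqref{eq:a} holds for $(Q^b,\mu)$ with $k=M$.

Now let $V$ be any Borel function. Draw independent uniform $u_0,\dots,u_{M-1}$ and put $p_j=(bM+j,u_j)$ and $p_M=p_0$. At least one $j$ has $V(p_{j+1})\ge V(p_j)$, so the probabilities of these $M$ events sum to at least $1$. This says that $Q^b(B(V))\ge1/M$. Hence $(Q^b,\mu)$ is an $(M,m)$-paradox for every $m\ge M^2$.

\subsection{Adding the Blocks}

The conditioned law $Q^b_\theta$ depends only on $\theta_b$. Let $\PP_\theta=\frac1d\sum_bQ^b_\theta$, and draw $\theta\sim\mu$ and $S\sim\PP_\theta^N$. Let $N_b$ be the number of samples from block $b$, and let $C_b$ be the number of these in $\kappa(S)$.

Fix $b$. Condition on the block of every sample and on the multiset $U_0$ of tagged samples outside block $b$. Then $\theta_b$ is still uniform, and given $\theta_b$ the remaining samples are i.i.d.\ from $Q_\theta^b$. On multisets $U$ from block $b$, the maps
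\[
U\mapsto\A(U\cup U_0),\qquad U\mapsto\kappa(U\cup U_0)\cap U
\]
satisfy Definition~\ref{def:pref}. By Lemma~\ref{lem:couple}, the conditional mean of $C_b$ is at least $M/64$ whenever $N_b\ge M^2$. Since $N_b$ is binomial with mean $N/d\ge4M^2$, Chebyshev's inequality gives $\Pr\{N_b\ge M^2\}\ge1/2$. Summing over $b$, we find an integer vector $\theta$ such that, under $\PP_\theta$,
\begin{equation}\label{eq:stoch}
\E C\ \ge\ \frac{dM}{128}\ \ge\ \frac1{272}\min\Big\{\frac d\gamma,\ \sqrt{dN}\Big\}.
\end{equation}
The last step uses $\lfloor y\rfloor\ge16y/17$ for $y\ge16$.

\subsection{Passing to a Deterministic System}

The law $\PP_\theta$ does not come from a deterministic system, so we approximate it by one that does. Draw $P$ independent trajectories $x^1(\cdot),\dots,x^P(\cdot)$ from $\PP_\theta$, and fix $\tau>0$. Define a law $\widehat\PP$ as follows: pick $\ell\in\{1,\dots,P\}$ uniformly, take the trajectory $x^\ell(\cdot)$, and shift the second coordinate of its initial state by a uniform amount in $[0,\tau]$, modulo $1$. The initial state has a non-atomic law under $\widehat\PP$.

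Draw $N$ samples from $\widehat\PP$. Their indices $\ell$ are distinct with probability at least $1-N^2/P$. Conditionally on this, and averaging over $x^1(\cdot),\dots,x^P(\cdot)$, the samples have law exactly $\PP_\theta^N$.

Let $I_\ell$ be the closure of the set of shifted copies of $x^\ell(0)$. Let $G$ be the event that the sets $I_\ell$ and the points $x^\ell(1)$, $1\le\ell\le P$, are pairwise disjoint. For fixed $P$, $\Pr(G)\to1$ as $\tau\to0$. Since $C\le N$, the mean of $C\,\one_G$ falls short of the expectation in \eqref{eq:stoch} by at most $N(N^2/P+1-\Pr(G))$. Take $P$ large and then $\tau$ small. Some realization in $G$ then satisfies $\E C\ge\frac1{300}\min\{d/\gamma,\sqrt{dN}\}$ under $\widehat\PP$.

For this realization choose smooth functions $\varphi_\ell\colon\mathbb R^2\to[0,1]$ with $\varphi_\ell=1$ on $I_\ell$, whose supports are disjoint and avoid $x_G$ and all the points $x^{\ell'}(1)$. The map
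\[
f(x)=x_G+\sum_{\ell=1}^P\varphi_\ell(x)\big(x^\ell(1)-x_G\big)
\]
is smooth, sends the convex set $X$ into itself, and generates the trajectories of $\widehat\PP$. By \eqref{eq:step}, $V_\theta$ accepts all of them at rate $\gamma$. This proves Theorem~\ref{thm:reach}(ii). \qed

\medskip
These systems also have a certificate in the exact sense of \cite{RAM}. Take $X_I=[0,dM-1]\times[0,1]$, $\delta=3/2$, and the function $V_\theta-1+\psi$, with $V_\theta$ clipped to $[0,1]$ outside $X$. Here $\psi$ is a fixed continuous function that vanishes on $X_I$, is non-negative off the interior of $X_G$, is at least $2$ outside $X$, and equals $-4$ at $x_G$. The required decrease is at most $3/(2T)<\gamma$.

\section{Conclusions}

The optimal size of a preferent compression set is governed by how strongly a jury of certificates can agree on data that no single output explains. For reachability, this size grows linearly with the horizon until it reaches about $\sqrt{dN}$. No choice of architecture or discarding rule avoids this growth, and the two algorithms above match it up to logarithms.

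The lower bounds are worst-case statements over systems with no prescribed Lipschitz constant, and particular systems may admit much smaller compression sets. The upper bounds assume a trainer that solves feasible instances. They make no claim about its running time, and the constants and logarithmic factors have not been optimized.

\begin{thebibliography}{99}\small
\bibitem{AMM} N. Alon, S. Moran and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.
\bibitem{BJ} G. O. Berger and R. M. Jungers. PAC learnability of scenario decision-making algorithms: necessary conditions and sufficient conditions. arXiv:2501.08887, 2025.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4), 1989.
\bibitem{Boffi} N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine and V. Sindhwani. Learning stability certificates from data. arXiv:2008.05952, 2020.
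\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem{Bro} A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher. Min-wise independent permutations. \emph{J. Comput. Syst. Sci.}, 60(3), 2000.
\bibitem{Cal} G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.
\bibitem{CG08} M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19(3), 2008.
\bibitem{CG23} M. C. Campi and S. Garatti. Compression, generalization and learning. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{CGR} M. C. Campi, S. Garatti and F. A. Ramponi. A general scenario theory for nonconvex optimization and decision making. \emph{IEEE Trans. Autom. Control}, 63(12), 2018.
\bibitem{Che} A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
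\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.
\bibitem{CLR} A. da Cunha, K. G. Larsen and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. arXiv:2402.02976, 2024.
\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25, 2001.
\bibitem{HSa} S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.
\bibitem{HSb} S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
\bibitem{KLMY} D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. \emph{COLT}, 2019.
\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
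\bibitem{KSZ} D. Kirkpatrick, H. U. Simon and S. Zilles. Optimal collusion-free teaching. \emph{ALT}, 2019.
\bibitem{KM} A. Koochakzadeh and J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
\bibitem{P2L} D. Paccagnan, M. C. Campi and S. Garatti. The Pick-to-Learn algorithm: empowering compression for tight generalization bounds and improved post-training performance. \emph{NeurIPS}, 2023.
\bibitem{PT} D. Paccagnan and M. Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.
\bibitem{RAM} L. Rickard, A. Abate and K. Margellos. Data-driven certificate synthesis. arXiv:2502.05510, 2025.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:patient} -- Patient Picking}
\label{app:patient}

\emph{Preference.} The sets $K_r$ increase with $r$. Let $\kappa(U)\subseteq U'\subseteq U$. Suppose the runs on $U$ and $U'$ have the same function $c_{r-1}$, as they do for $r=1$. The set $K_r$ of the run on $U$ lies in $K_R\subseteq U'$, so both runs have the same $K_r$, $\theta_r$ and $c_r$. By induction they produce the same jury and the same $W$. All samples of $U$ rejected by $W$ lie in $U'$, so the compression sets agree. Condition 2 of Definition~\ref{def:pref} holds by construction.

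\emph{Non-associativity.} A sample with a new tag leaves the compression set unchanged exactly when, in the existing run, its patience exceeds $c_{R-1}(\xi)$ and $W$ accepts it. If each of several new samples has this property, adding all of them leaves the run unchanged.

\emph{Claim 1.} Let $g_i$ be the patience of $\xi^i$. The count $c_r(\xi^i)$ rises by at most one per round. Once it reaches $g_i$, the sample belongs to every later training set. These sets are feasible, so every later juror accepts it. Hence $c_R(\xi^i)\le g_i\le L$. It also follows that $g_i=c_R(\xi^i)$ for every sample in $K_R$.

\emph{Claim 2.} Fix the list. Each juror has one of at most $\Pi$ rejection patterns on it, and the family of possible patterns does not depend on the tags. Therefore $(c_R(\xi^i))_{i\le N}$ lies in a deterministic set $\Gamma\subseteq\{0,\dots,L\}^N$ with $|\Gamma|\le\Pi^R$. By the proof of Claim 1,
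\[
2^{|K_R|}\ \le\ \sum_{a\in\Gamma}\ \prod_{i=1}^N\big(\one\{g_i>a_i\}+2\cdot\one\{g_i=a_i\}\big),
\]
because the term of the realized count vector is already at least $2^{|K_R|}$. For fixed $a$, the factors are independent, with means
\[
1-\Pr\{g<a_i\}+\Pr\{g=a_i\}.
\]
If $a_i\ge1$, both probabilities equal $2^{a_i-1-L}$ and the mean is $1$. If $a_i=0$, the mean is $1+2^{-L}\le1+1/N$. Hence $\E\,2^{|K_R|}\le e\,\Pi^R$. Jensen's inequality gives $\E|K_R|\le R\log_2\Pi+\log_2e$. \qed

\subsection{Proof of Lemma~\ref{lem:round} -- Aggregation}
\label{app:round}

Let $Z^\circ$ be the set of samples rejected by at most $R/k$ jurors, and let $F\subseteq Z^\circ$ be finite and non-empty. Any law $Q$ on $F$ satisfies \eqref{eq:a} with $\mu$ uniform on the jury. Since $k>H(N)$, condition \eqref{eq:b} must fail, so some $W$ has $Q(B(W))<k/N$.

The outputs have finitely many rejection patterns on $F$. The minimax theorem for matrix games therefore gives a finitely supported $\nu$ with $\nu\{W:\xi\in B(W)\}\le k/N$ for all $\xi\in F$.

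For each $\xi$, the set $\{W:\xi\in B(W)\}$ is open. The constraint $\nu\{W:\xi\in B(W)\}\le k/N$ thus defines a closed subset of the weakly compact space of probability measures on $\W$. We have shown that these subsets, for $\xi\in Z^\circ$, have the finite intersection property. They therefore have a common point.

For measurability, note that the condition $\xi\in Z^\circ$ is closed in $(\theta_1,\dots,\theta_R,\xi)$, and the condition $\nu\{W:\xi\in B(W)\}>k/N$ is open in $(\nu,\xi)$. The tuples $(\theta_1,\dots,\theta_R,\nu)$ violating the conclusion form the projection of a $\sigma$-compact set. The remaining tuples thus form a Borel set with non-empty compact sections. Such a set has a Borel selection by the Arsenin--Kunugui theorem \cite[Theorem~18.18]{Kec}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii) -- Arbitrary Templates}
\label{app:general}

Put $k=H+1$, $D=D(N)$, $m=3kD$ and $R=2kL$. If $m>N$, retaining every sample meets the bound. Otherwise, use the tag of each sample to generate independent unit exponential variables $E_{r,a}$, for $r\le R$ and $a\le m$.

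Let $c_r$ count rejections, as in Algorithm~\ref{alg:patient}. In round $r$ and for each $a$, select the sample minimizing $E_{r,a}\,2^{-c_{r-1}(\xi)}$, with ties broken in a fixed order. Obtain $\theta_r$ by applying the rule in the definition of $D$ to the $m$ selected samples, with fresh randomness from the seed. Finally, draw $W$ as in Lemma~\ref{lem:round}. Retain the samples that were selected in some round or are rejected by $W$. Removing other samples changes none of the minimizers, so the algorithm is preferent.

Fix a feasible list and let $\Phi_r=\sum_i2^{c_r(\xi^i)}$. Given the earlier rounds, the samples selected in round $r$ are i.i.d.\ from the law with weights $2^{c_{r-1}(\xi^i)}/\Phi_{r-1}$. This law is realizable, and $\Phi_r/\Phi_{r-1}-1$ is the risk of $\theta_r$ under it. Hence
\[
\E\Phi_R\le N(1+D/m)^R\le Ne^{2L/3}\le2^{2L}.
\]
In expectation, at most one sample therefore has $c_R>2L=R/k$. By Lemma~\ref{lem:round}, $W$ rejects at most $k$ of the other samples in expectation. Thus $\E C\le mR+k+1=6Lk^2D+H+2$.

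For the converse, let $\W=\Theta$, and run a preferent algorithm designed for $m+1$ samples on $m$ samples. By Lemma~\ref{lem:loo}, its expected risk is at most $\E C/(m+1)$, where $C$ refers to $m+1$ samples. Hence every integer strictly larger than $\max_{1\le m\le N}C^\star(m+1)$ has the property defining $D(N)$. \qed

\subsection{Proof of Proposition~\ref{prop:discard} -- First Feasible Subset}
\label{app:discard}

\emph{Preference.} Let $\kappa(U)\subseteq U'\subseteq U$. If $U$ has no candidate, then $U'=U$. Otherwise the first candidate $K$ of $U$ lies in $U'$, and every candidate of $U'$ is a candidate of $U$. So $K$ is also first in $U'$. The output is the same, and all samples of $U$ that it rejects lie in $U'$. Condition 2 of Definition~\ref{def:pref} holds by construction.

\emph{Size.} Two labels coincide with probability at most $1/(2N)$, which contributes at most $1/2$ to $\E C$. Condition on distinct labels and put $a=N-\mathrm{OPT}$. If $a<s$, then $C=N<\mathrm{OPT}+s$.

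If $a\ge s$, then $K$ is uniform among the feasible $s$-subsets of the list, and there are at least $\binom as$ of these. Let $Y\ge0$ be the number of samples rejected by $\Tr(K)$, minus $\mathrm{OPT}$. A feasible subset is contained in the set of samples accepted by its own trained output. If it yields $Y\ge y$, that set is one of at most $\Pi$ sets, each with at most $a-y$ elements. Hence, for $0\le y\le a$,
\[
\Pr\{Y\ge y\}\ \le\ \Pi\binom{\lfloor a-y\rfloor}{s}\Big/\binom as\ \le\ \Pi\,(1-y/a)^s\ \le\ \Pi\,e^{-sy/N}.
\]
Integrating $\min\{1,\Pi e^{-sy/N}\}$ over $y\ge0$ gives $\E Y\le(N/s)(1+\ln\Pi)$. Since $C=s+\mathrm{OPT}+Y$, in both cases
\[
\E C\ \le\ \mathrm{OPT}+s+\frac Ns(1+\ln\Pi)+\frac12\ \le\ \mathrm{OPT}+2\sqrt{N(1+\ln\Pi)}+2 .
\]
\qed

\end{document}
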